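# Rarity and Attraction of Critical Multipliers in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang showed that a Lagrange multiplier of a nonlinear semidefinite program (SDP) is noncritical if it satisfies a second-order sufficient condition by itself. We study critical multipliers under the usual second-order sufficient condition, in which the multiplier may depend on the direction. We first prove, without constraint qualifications, that almost every multiplier is noncritical, with a sharp bound on the volume of the nearly critical ones. It follows that the error bound for the Karush–Kuhn–Tucker (KKT) system holds either at almost every multiplier or at none. The first case occurs for nonlinear programs and for SDPs having a strictly complementary multiplier. We then prove that the exceptional null set attracts penalty and barrier methods: their multiplier estimates accumulate in it unless one explicit center of the multiplier set satisfies second-order sufficiency by itself. Finally, we show that the augmented Lagrangian method with a large penalty acts as a relaxation method for a system of linear inequalities, and we derive an attraction theorem that is global in the initial multiplier.

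## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to Y$ are twice continuously differentiable and $K$ is a closed convex cone in a Euclidean space $Y$. Put $L(x,y)=f(x)+\langle y,G(x)\rangle$ and

$$S_{\rm KKT}(p_1,p_2)=\{(x,y):\nabla_xL(x,y)=p_1,\ y\in N(G(x)+p_2;K)\}.$$

Let $\bar x$ be a stationary point with multiplier set $\Lambda$. The *error bound* holds at $\bar y\in\Lambda$ if, for some $\kappa>0$,

$$\|x-\bar x\|+\operatorname{dist}(y,\Lambda)\le\kappa(\|p_1\|+\|p_2\|) \tag{1.2}$$

for all small $(p_1,p_2)$ and all $(x,y)\in S_{\rm KKT}(p_1,p_2)$ near $(\bar x,\bar y)$.

For nonlinear programming (NLP), Izmailov and Solodov proved that (1.2) holds exactly when $\bar y$ is noncritical [9, Chapter 1]. Two observations run through their theory [10]. The first is that critical multipliers are usually exceptional. For equality constraints they are the zeros of a determinant, so they form a thin set unless they fill $\Lambda$. The second is that they attract algorithms. This has also been observed for the multiplier method [11]. The attraction theorems of [8, 12] concern Newton-type methods started close to a given critical multiplier.

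For $K=S^p_+$, Zhang and Zhang [21] defined critical multipliers, derived noncriticality from the error bound, and proved a converse under further assumptions, building on Cui, Sun and Toh [4]. Liu and Pan [13] and Mordukhovich and Sarabi [14] treated cone reducible constraints. The sufficient condition for noncriticality in [21], called SOSC$\bar y$, requires one multiplier to give positive curvature in all critical directions. The usual second-order sufficient condition (SOSC) lets the multiplier vary with the direction, and under Robinson's constraint qualification (RCQ) it is equivalent to quadratic growth [3]. Anitescu [2] showed that quadratic growth can hold although no multiplier gives a positive semidefinite augmented Lagrangian. Recently, Zheng and Ding [22] proved that quadratic growth and noncriticality are equivalent at a local minimizer whose constraints satisfy a joint error bound.

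How many multipliers can be critical when only SOSC is known? Which multipliers do the classical methods compute in that case? We obtain the following answers.

1. The critical multipliers lie in a closed semialgebraic set $\Sigma$ with $\dim\Sigma<\dim\Lambda$, and the $\varepsilon$-critical ones have volume $O(\varepsilon)$ on bounded sets (Theorem 3.1). Hence (1.2) holds at almost every multiplier or at none (Theorem 3.3). Theorem 3.1 fails for general convex cones.
2. The multiplier estimates at minimizers of the quadratic penalty function accumulate only in $\Sigma$, unless the least-norm multiplier satisfies SOSC$\bar y$. The same holds for the logarithmic barrier and the analytic center. We characterize the limits by a max–min formula (Theorem 4.2).
3. If the projection of the initial multiplier onto $\Lambda$ violates SOSC$\bar y$, the augmented Lagrangian method with large penalties is attracted to $\Sigma$ (Theorem 4.3).

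The set $\Sigma$ equals the set of critical multipliers for NLP, and for SDP whenever some multiplier is strictly complementary. For comparison, the analyses of barrier methods with nonunique multipliers by Wright and Orban [19] and Okuno [16] assume SOSC$\bar y$ at every multiplier. The analysis of the augmented Lagrangian method by Fernández and Solodov [6] starts near a multiplier that satisfies it.

Section 2 collects the tools. Section 3 proves that critical multipliers are rare and derives the error bounds. Section 4 proves the attraction theorems, and Section 5 concludes.

## 2 Preliminaries

From now on $K=S^p_+$, and $\bar x$ is feasible with $\Lambda\ne\emptyset$. We write $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$, and $\Omega^\circ$ for the polar of a cone. All arguments act blockwise, so $S^p$ may be replaced by a space of block diagonal matrices. Blocks of order one give inequality constrained NLP.

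We use the standard reduction by Schur complements [3]. After an orthogonal change of basis, $G(\bar x)=\operatorname{Diag}(\bar G_{11},0)$, where $\bar G_{11}\succ0$ and the zero block has order $m$. We identify $\mu\in S^m$ with $\operatorname{Diag}(0,\mu)\in S^p$. For $X$ near $G(\bar x)$, let

$$V(X)=\begin{bmatrix}-X_{11}^{-1}X_{12}\\ I\end{bmatrix},\qquad \Xi(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}.$$

Then $X\succeq0$ if and only if $\Xi(X)\succeq0$, and $\ker X=V(X)\ker\Xi(X)$. Moreover,

$$\Xi'(X)E=V(X)^TEV(X),\qquad N(X;S^p_+)=\{V(X)\mu V(X)^T:\mu\in N(\Xi(X);S^m_+)\}. \tag{2.1}$$

Adding $\nu\in S^m$ to $X$ adds $\nu$ to $\Xi(X)$ and leaves $V(X)$ unchanged.

Put $h=\Xi\circ G$, so that $h(\bar x)=0$, and define

$$A=h'(\bar x),\quad \mathcal L(x,\mu)=f(x)+\langle\mu,h(x)\rangle,\quad H(\mu)=\nabla^2_{xx}\mathcal L(\bar x,\mu),\quad q(\xi,\mu)=\langle\xi,H(\mu)\xi\rangle.$$

The multiplier set and the critical cone are

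$$\Lambda=\{y\in S^m_-:\nabla f(\bar x)+A^*y=0\},\qquad C=\{\xi:A\xi\succeq0,\ \langle\nabla f(\bar x),\xi\rangle=0\}.$$

For $y\in\Lambda$, the form $q$ is the Hessian of $L$ corrected by the sigma term:

$$q(\xi,y)=\langle\xi,\nabla^2_{xx}L(\bar x,y)\xi\rangle-2\langle y,(G'(\bar x)\xi)\,G(\bar x)^\dagger\,(G'(\bar x)\xi)\rangle.$$

**Definition 2.1.** SOSC holds if $\sup_{y\in\Lambda}q(\xi,y)>0$ for every $\xi\in C\setminus\{0\}$. We also put

$$\Lambda_+=\{y\in\Lambda:q(\cdot,y)\ge0\text{ on }C\},\qquad \Lambda_{++}=\{y\in\Lambda:q(\cdot,y)>0\text{ on }C\setminus\{0\}\}.$$

Condition (SC) holds if some $\hat y\in\Lambda$ satisfies $\operatorname{rank}G(\bar x)+\operatorname{rank}\hat y=p$.

Thus SOSC$\bar y$ means $\bar y\in\Lambda_{++}$. Under (SC) we have $C=\ker A$. By compactness of the unit sphere, SOSC provides a nonempty finite set $F\subset\Lambda$ and $\gamma>0$ with

$$\max_{\nu\in F}q(\xi,\nu)\ge2\gamma\|\xi\|^2\qquad\forall\xi\in C. \tag{2.2}$$

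**Lemma 2.1.** Let $(x,y)\in S_{\rm KKT}(p_1,p_2)$, where $y$ lies in a fixed bounded set and $e=\|x-\bar x\|$ and $\|p_2\|$ are small. Put $\mu=y_{22}$ and $Z=\Xi(G(x)+p_2)$. Then $\mu\in N(Z;S^m_+)$, and

$$Z=h(x)+(p_2)_{22}+O\big(\|p_2\|(e+\|p_2\|)\big),\qquad y-\mu=O(e+\|p_2\|),$$

$$\nabla_x\mathcal L(x,\mu)=p_1+O(\|p_2\|),\qquad \nabla f(\bar x)+A^*\mu=O(e+\|p_1\|+\|p_2\|).$$

**Proof.** By (2.1), $\mu\in N(Z;S^m_+)$ and $y=V\mu V^T$ with $V=V(G(x)+p_2)$. Also by (2.1),

$$\nabla_x\mathcal L(x,\mu)=\nabla_xL\big(x,V(G(x))\mu V(G(x))^T\big).$$

The estimates follow because $V(\cdot)$ is smooth and $V(G(\bar x))=[0\ \ I]^T$. ∎

The next lemma is the familiar exact penalty property.

**Lemma 2.2.** Under SOSC there is $\rho>0$ such that $f(x)+\rho\operatorname{dist}(G(x),S^p_+)>f(\bar x)$ for all $x\ne\bar x$ near $\bar x$.

**Proof.** Let $\delta(x)=\operatorname{dist}(h(x),S^m_+)$ and $\rho_0=1+\max_{\nu\in F}\|\nu\|$. Since $\Xi$ is locally Lipschitz, $\delta(x)=O(\operatorname{dist}(G(x),S^p_+))$. It therefore suffices to treat $f+\rho_0\delta$, and we have

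$$f(x)+\rho_0\delta(x)\ge\max_{\nu\in F}\mathcal L(x,\nu)+\delta(x)=f(\bar x)+\tfrac12\max_{\nu\in F}q(x-\bar x,\nu)+\delta(x)+o(\|x-\bar x\|^2).$$

Suppose the left side is at most $f(\bar x)$ at points $x_j\to\bar x$, $x_j\ne\bar x$. Then $f(x_j)\le f(\bar x)$ and $\delta(x_j)=O(\|x_j-\bar x\|^2)$. Any cluster point $\xi$ of $(x_j-\bar x)/\|x_j-\bar x\|$ thus lies in $C$ and satisfies $\max_{\nu\in F}q(\xi,\nu)\le0$. This contradicts (2.2). ∎

**Lemma 2.3.** Let $0<s_j\to0$, $(x_j-\bar x)/s_j\to\xi$, $S^m_-\ni\mu_j\to y$ and $\nabla_x\mathcal L(x_j,\mu_j)/s_j\to a$. Assume that

$$\operatorname{dist}(h(x_j),S^m_+)+|\langle\mu_j,h(x_j)\rangle|=o(s_j).$$

Then $y\in\Lambda$, $\xi\in C$ and $v:=a-H(y)\xi\in C^\circ$. For every sequence $\Lambda\ni\nu_j\to\nu$,

$$s_j^{-2}\langle\mu_j-\nu_j,h(x_j)\rangle\to\langle v,\xi\rangle+\tfrac12\big(q(\xi,y)-q(\xi,\nu)\big). \tag{2.3}$$

If $a=0$, then $q(\xi,y)\ge0$ and this limit equals $-\frac12(q(\xi,y)+q(\xi,\nu))$.

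**Proof.** Continuity gives $y\in\Lambda$. Since $h(x_j)/s_j\to A\xi$, we get $A\xi\succeq0$ and $\langle y,A\xi\rangle=0$, so $\xi\in C$. Expanding $\nabla_x\mathcal L(\cdot,\mu_j)$ at $\bar x$ shows that

$$v_j:=(\nabla f(\bar x)+A^*\mu_j)/s_j\to v.$$

For $\zeta\in C$ we have $\langle v_j,\zeta\rangle=\langle\mu_j,A\zeta\rangle/s_j\le0$, so $v\in C^\circ$. Relation (2.3) follows from $A^*(\mu_j-\nu_j)=s_jv_j$ and

$$h(x_j)=A(x_j-\bar x)+\tfrac12s_j^2h''(\bar x)(\xi,\xi)+o(s_j^2).$$

If $a=0$, then $q(\xi,y)=-\langle v,\xi\rangle\ge0$. ∎

## 3 Almost every multiplier is noncritical

**Definition 3.1** ([21]). A multiplier $y\in\Lambda$ is *critical* if some $\xi\ne0$ satisfies

$$0\in\nabla^2_{xx}L(\bar x,y)\xi+G'(\bar x)^*\,DN(\cdot;S^p_+)(G(\bar x),y)(G'(\bar x)\xi),$$

where $D$ denotes the graphical derivative. Otherwise it is *noncritical*.

Put $K_y=S^m_+\cap y^\perp$, so that $C=A^{-1}K_y$. By the formula used in [21, Corollary 3.2], a matrix $\eta$ belongs to this graphical derivative in the direction $E$ exactly when

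$$\eta_{11}=0,\qquad \eta_{12}=-\bar G_{11}^{-1}E_{12}y,\qquad \eta_{22}\in N(E_{22};K_y).$$

The off-diagonal block produces the sigma term. Hence $y$ is critical if and only if

$$-H(y)\xi\in(A^*K_y^\circ)\cap\xi^\perp\quad\text{for some }\xi\in C\setminus\{0\}. \tag{3.1}$$

We shall measure how far this condition is from holding.

**Definition 3.2.** The *margin* of $y\in\Lambda$ is

$$\omega(y)=\min\{\|H(y)\xi+v\|:\ \xi\in C,\ \|\xi\|=1,\ v\in N(\xi;C)\},$$

with $\omega\equiv\infty$ if $C=\{0\}$. The elements of $\Sigma=\{y\in\Lambda:\omega(y)=0\}$ are called *weakly critical*.

When $C\ne\{0\}$, the minimum is attained and $\omega$ is Lipschitz. So $\Sigma$ is closed. The objects $\Lambda$, $C$, $H$ and $\Sigma$ are semialgebraic, since they depend only on finitely many derivatives at $\bar x$.

**Lemma 3.1.**

(a) Every critical multiplier lies in $\Sigma$. The converse holds for NLP and under (SC).

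(b) $\Lambda_+\setminus\Sigma=\Lambda_{++}$.

**Proof.** (a) We have $N(\xi;C)=C^\circ\cap\xi^\perp$ and $C^\circ=\operatorname{cl}(A^*K_y^\circ)$. By (3.1), it remains to check that $A^*K_y^\circ$ is closed in the two cases. For NLP it is polyhedral. Under (SC), use $K_y^\circ\supset S^m_-+\mathbb Ry$ and $A^*y=A^*\hat y$ to get

$$A^*K_y^\circ\supset A^*(S^m_-+\mathbb R\hat y)=A^*S^m.$$

Thus $A^*K_y^\circ$ is a subspace.

(b) If $-H(y)\xi\in N(\xi;C)$, then $q(\xi,y)=0$. So $\Lambda_{++}$ does not meet $\Sigma$. If $y\in\Lambda_+\setminus\Lambda_{++}$, some $\xi\ne0$ minimizes $q(\cdot,y)$ over $C$, and the first-order condition gives $y\in\Sigma$. ∎

The following theorem is our first main result. The idea is that of the theorems of Bertini and Sard, in the quantitative form introduced by Yomdin [20]. We write $\operatorname{vol}$ for Lebesgue measure on $\operatorname{aff}\Lambda$, understood as counting measure if $\Lambda$ is a point.

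**Theorem 3.1** (rarity of critical multipliers). Assume SOSC. For every $R>0$ there is $M>0$ such that

$$\operatorname{vol}\{y\in\Lambda:\|y\|\le R,\ \omega(y)\le\varepsilon\}\le M\varepsilon\qquad\forall\varepsilon\ge0. \tag{3.2}$$

In particular, $\Sigma$ is empty or has smaller dimension than $\Lambda$. The noncritical multipliers contain a relatively open and dense subset of $\Lambda$ of full measure.

**Proof.** Let $d=\dim\Lambda$. If $d=0$, then $\omega\ge2\gamma$ by (2.2). So assume $d\ge1$. It suffices to consider $\varepsilon\le\gamma$. Choose orthonormal affine coordinates on $\operatorname{aff}\Lambda$, and let the symmetric matrices $B_1,\dots,B_d$ be the partial derivatives of the affine map $H$.

Let $\|y\|\le R$ and $\omega(y)\le\varepsilon$. Then some $\xi$ satisfies

$$\xi\in C,\qquad\|\xi\|=1,\qquad\operatorname{dist}(-H(y)\xi,N(\xi;C))\le\varepsilon. \tag{3.3}$$

Since $N(\xi;C)\subset\xi^\perp$, condition (3.3) implies $|q(\xi,y)|\le\varepsilon$. By (2.2), the affine function $q(\xi,\cdot)$ increases by at least $\gamma$ from $y$ to some point of $F$. Hence, for some $k\in\{1,\dots,d\}$,

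$$|\langle\xi,B_k\xi\rangle|\ge\gamma_0:=\frac{\gamma}{\sqrt d\,(R+\max_{\nu\in F}\|\nu\|)}. \tag{3.4}$$

Let $E_k(\varepsilon)$ be the set of $y\in\Lambda$ with $\|y\|\le R$ for which some $\xi$ satisfies (3.3) and (3.4). It is enough to bound the volume of each $E_k(\varepsilon)$.

The triples $(\varepsilon,y,\xi)$ in this definition form a semialgebraic set. So there is a semialgebraic selection $\xi=\xi(\varepsilon,y)$. Write $y=(y',s)$, where $s$ is the $k$th coordinate. By the monotonicity and uniform finiteness theorems [5, Chapters 3, 6 and 7], there is an integer $N_0$, independent of $(\varepsilon,y')$, with the following property. The set $\{s:(y',s)\in E_k(\varepsilon)\}$ is a union of at most $N_0$ points and open intervals, and on each interval the selection $\xi(s)$ is $C^1$ and has monotone coordinates.

Fix such an interval $I$. The curve $\xi(s)$ has length at most $2n$, and $\langle\xi(s),B_k\xi(s)\rangle$ has constant sign on $I$. For $s\in I$, choose $v\in N(\xi(s);C)$ with $\|H(y',s)\xi(s)+v\|\le\varepsilon$. The function $\langle v,\xi(\cdot)\rangle$ is nonpositive on $I$ and vanishes at $s$. Thus $\langle v,\xi'(s)\rangle=0$, and the symmetry of $H$ gives

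$$\frac{d}{ds}\,q\big(\xi(s),(y',s)\big)=\langle\xi(s),B_k\xi(s)\rangle+2\langle H(y',s)\xi(s)+v,\xi'(s)\rangle.$$

The last term is at most $2\varepsilon\|\xi'(s)\|$ in absolute value, and $|q|\le\varepsilon$ along the curve. Integrating over compact subintervals of $I$, we obtain

$$\gamma_0|I|\le2\varepsilon+4n\varepsilon.$$

Every line in the $k$th direction therefore meets $E_k(\varepsilon)$ in a set of measure at most $N_0(4n+2)\varepsilon/\gamma_0$. Fubini's theorem gives (3.2).

Taking $\varepsilon=0$ shows that $\Sigma$ is a null set. A closed semialgebraic null set has lower dimension and is nowhere dense. ∎

The order $\varepsilon$ in (3.2) cannot be improved.

**Example 3.1.** For $0<\theta<1$ and $x=(z,\tau)\in\mathbb R^p\times\mathbb R$, consider

$$\min\tau\quad\text{s.t.}\quad(\tau+\theta\|z\|^2)I-zz^T\succeq0. \tag{3.5}$$

The solution is $\bar x=0$. The multipliers are $y=-W$ with $W\succeq0$ and $\operatorname{tr}W=1$. We have $C=\mathbb R^p\times\{0\}$ and

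$$q((\xi,0),y)=2\xi^T(W-\theta I)\xi,\qquad\omega(y)=2\min_i|\lambda_i(W)-\theta|.$$

So SOSC, RCQ and (SC) hold, and $y$ is critical exactly when $\theta$ is an eigenvalue of $W$. If $\theta>1/p$, then $\Lambda_+=\emptyset$, and SOSC$\bar y$ certifies no multiplier. For $p=2$ and $\theta>1/2$, the set $\Lambda$ is a disc and $\Sigma$ is a circle inside it. For small $\varepsilon$, the set $\{\omega\le\varepsilon\}$ is an annulus of width proportional to $\varepsilon$.

Theorem 3.1 does not extend to all closed convex cones, although every pointed one is cone reducible at its vertex.

**Example 3.2.** Whitney [18] constructed a $C^2$ function $\varphi$ on $\mathbb R^3$ that is nonconstant on a compact arc $\Gamma$ of critical points. We may assume that $\varphi<0$ and that $\varphi$ is constant outside a compact set. Choose $M>0$ so that $\varphi+M\|\cdot\|^2$ is convex, and choose $z_0$ above the maximum of this function on $\Gamma$. Let $K_0$ be the cone generated by the compact convex set

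$$\{(a,z,1):\varphi(a)+M\|a\|^2\le z\le z_0\}.$$

Consider, at $\bar x=0$, the problem

$$\min\ zs-M\|a\|^2\quad\text{s.t.}\quad(a,z,s)\in K_0,\quad -s^2\ge0.$$

The critical cone is $K_0$. The multipliers are $(0,-\lambda)$ with $\lambda\ge0$, and the Lagrangians are $Q_\lambda=zs-M\|a\|^2+\lambda s^2$. For large $\lambda$, the form $Q_\lambda$ is positive on $K_0\setminus\{0\}$, so SOSC holds.

For $a\in\Gamma$, put $\lambda=-\varphi(a)$ and $\xi=(a,\varphi(a)+M\|a\|^2,1)$. Then $Q_\lambda(\xi)=0$. The gradient of the convex function $\varphi+M\|\cdot\|^2$ at $a$ is $2Ma$, and its gradient inequality gives $-\nabla Q_\lambda(\xi)\in N(\xi;K_0)$. Thus a whole interval of multipliers is critical.

We next relate $\Sigma$ to error bounds. The following theorem does not use SOSC.

**Theorem 3.2.** Let $\bar y\in\Lambda$.

(a) If $\bar y\notin\Sigma$ and $\kappa>1/\omega(\bar y)$, there is $M>0$ such that

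$$\|x-\bar x\|\le\kappa\|p_1\|+M\Big(\|p_2\|+\sqrt{\|p_2\|\operatorname{dist}(y,\Lambda)}\Big) \tag{3.6}$$

for all small $(p_1,p_2)$ and all $(x,y)\in S_{\rm KKT}(p_1,p_2)$ near $(\bar x,\bar y)$.

(b) If $\bar y\in\Sigma$, the estimate $\|x-\bar x\|=O(\|p_1\|+\|p_2\|)$ fails near $(\bar x,\bar y)$.

**Proof.** (a) Otherwise there are $(x_j,y_j)\to(\bar x,\bar y)$ and $(p_{1j},p_{2j})\to0$ violating (3.6) with $M=j$. Put $s_j=\|x_j-\bar x\|$. Along a subsequence, $(x_j-\bar x)/s_j\to\xi$ and $p_{1j}/s_j\to a$, where $\|\xi\|=1$ and $\|a\|\le1/\kappa$. Also,

$$\|p_{2j}\|=o(s_j),\qquad\|p_{2j}\|\operatorname{dist}(y_j,\Lambda)=o(s_j^2).$$

Take $\mu_j$ and $Z_j$ from Lemma 2.1. Lemma 2.3 applies and gives $\xi\in C$ and $v=a-H(\bar y)\xi\in C^\circ$.

Let $\nu_j=\Pi_\Lambda(y_j)$. Then $\langle\mu_j-\nu_j,Z_j\rangle\ge0$ and $\|\mu_j-\nu_j\|\le\operatorname{dist}(y_j,\Lambda)$. Hence $\langle\mu_j-\nu_j,h(x_j)\rangle\ge-o(s_j^2)$, and (2.3) yields $\langle v,\xi\rangle\ge0$. So $v\in N(\xi;C)$ and $\omega(\bar y)\le1/\kappa$, a contradiction.

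(b) Take a unit vector $\xi\in C$ with $v=-H(\bar y)\xi\in N(\xi;C)$. For $s>0$, let $\xi_s$ minimize

$$\zeta\mapsto\tfrac12\|\zeta-\xi-v\|^2+\tfrac1{2s}\operatorname{dist}^2(A\zeta,K_{\bar y}).$$

Then $\xi_s\to\Pi_C(\xi+v)=\xi$ as $s\downarrow0$. Put $E_s=\Pi_{K_{\bar y}}(A\xi_s)$ and $\eta_s=(A\xi_s-E_s)/s$. We have $\eta_s\in N(E_s;K_{\bar y})$, $E_s\to A\xi$ and $A^*\eta_s=\xi+v-\xi_s\to v$.

Fix $s$ and let $t\downarrow0$. Since $\bar y\preceq0$, the directional derivative of $\Pi_{S^m_+}$ at $\bar y$ is $\Pi_{K_{\bar y}}$. The projections of $\bar y+t(E_s+\eta_s)$ onto $S^m_+$ and $S^m_-$ are therefore

$$Z_t=tE_s+o(t),\qquad\mu_t=\bar y+t\eta_s+o(t).$$

Let $x_t=\bar x+t\xi_s$ and $y_t=V(G(x_t))\mu_tV(G(x_t))^T$. By (2.1), $(x_t,y_t)\in S_{\rm KKT}(p_1,p_2)$ with $p_1=\nabla_x\mathcal L(x_t,\mu_t)$ and $p_2=Z_t-h(x_t)$. Consequently,

$$\frac{\|p_1\|+\|p_2\|}{\|x_t-\bar x\|}\to\frac{\|H(\bar y)\xi_s+A^*\eta_s\|+\|E_s-A\xi_s\|}{\|\xi_s\|}.$$

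The right side tends to $0$ with $s$. ∎

Estimate (3.6) implies the bound for the $x$-part that [21, Theorem 4.2] derives from SOSC$\bar y$. By Theorem 3.1, SOSC alone gives it at almost every multiplier. For the full error bound we obtain a zero–one law. Condition (iii) below is the calmness of the multiplier system used in [13, 14].

**Theorem 3.3.** Under SOSC the following are equivalent:

(i) the error bound (1.2) holds at some multiplier;

(ii) it holds at every point of $\operatorname{ri}\Lambda\setminus\Sigma$, and hence at almost every multiplier;

(iii) there are $\tilde y\in\Lambda$ and $\kappa>0$ such that $\operatorname{dist}(\mu,\Lambda)\le\kappa\|\nabla f(\bar x)+A^*\mu\|$ for all $\mu\in S^m_-$ near $\tilde y$.

These properties hold for NLP and under (SC).

**Proof.** The set $\operatorname{ri}\Lambda\setminus\Sigma$ has full measure by Theorem 3.1, so (ii) implies (i). Taking $x=\bar x$ and $p_2=0$ in (1.2) shows that (i) implies (iii).

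Assume (iii). Moving $\tilde y$ slightly, we may suppose that $\tilde y\in\operatorname{ri}\Lambda$. For any $\mu\in S^m_-$, apply (iii) to $\tilde y+s(\mu-\tilde y)$ with small $s>0$ and divide by $s$. This gives

$$\operatorname{dist}(\mu,\operatorname{aff}\Lambda)\le\kappa\|\nabla f(\bar x)+A^*\mu\|\qquad\forall\mu\in S^m_-.$$

Let $\bar y\in\operatorname{ri}\Lambda\setminus\Sigma$. Near $\bar y$, the distances to $\Lambda$ and $\operatorname{aff}\Lambda$ agree. For $(x,y)\in S_{\rm KKT}(p_1,p_2)$ near $(\bar x,\bar y)$, put $e=\|x-\bar x\|$ and $\pi=\|p_1\|+\|p_2\|$. Lemma 2.1 gives $\operatorname{dist}(y,\Lambda)=O(e+\pi)$. Then (3.6) gives $e=O(\pi+\sqrt{\pi e})$, so $e=O(\pi)$. This proves (ii).

For NLP, (iii) is Hoffman's lemma. Under (SC), the set $\Lambda$ agrees near $\hat y$ with the affine space $\{\mu:\nabla f(\bar x)+A^*\mu=0\}$, so (iii) holds at $\hat y$. ∎

The other case of the zero–one law also occurs. For $\min x_1+\|x\|^2$ subject to $\operatorname{Diag}(x)\in S^2_+$ [3, Example 4.54], SOSC holds and the multiplier is unique. The matrices $\mu=-(1,s)^T(1,s)$ with $s\to0$ violate (iii).

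For NLP with Lipschitz second derivatives, the Newton-type methods of [7] converge quadratically near any noncritical multiplier. By Theorem 3.1, SOSC suffices for this near almost every multiplier.

## 4 Attraction to critical multipliers

We assume SOSC throughout this section. For $c>0$ and $w\in S^p$, the augmented Lagrangian is

$$\begin{aligned}L_c(x,w)&=f(x)+\max_{y\preceq0}\Big\{\langle y,G(x)\rangle-\frac1{2c}\|y-w\|^2\Big\}\\&=f(x)+\min_{u\preceq G(x)}\Big\{\langle w,u\rangle+\frac c2\|u\|^2\Big\}.\end{aligned} \tag{4.1}$$

The extrema are attained at $y=\Pi_{S^p_-}(w+cG(x))$ and $u=(y-w)/c$, and these satisfy $y\in N(G(x)-u;S^p_+)$.

Let $0<t_j\to0$. We treat two schemes together. Each consists of functions $P_j$, multiplier estimates $Y_j$, and a closed convex function $\psi$ on $S^m$.

**(A) Penalty and multiplier steps.** Given $w_j\to w$ in $S^p$, put $c_j=t_j^{-2}$ and

$$P_j(x)=L_{c_j}(x,w_j),\qquad Y_j(x)=\Pi_{S^p_-}(w_j+c_jG(x)),\qquad\psi(\mu)=\tfrac12\|\mu-w\|^2\ \ (\mu\preceq0).$$

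The choice $w_j=0$ is the quadratic penalty method.

**(B) Logarithmic barrier.** In this case we also assume RCQ and (SC). Thus $Az\succ0$ for some $z$, and $\Lambda$ is compact. For $G(x)\succ0$, put

$$P_j(x)=f(x)-t_j^2\log\det G(x),\qquad Y_j(x)=-t_j^2G(x)^{-1},\qquad\psi(\mu)=-\log\det(-\mu)\ \ (\mu\prec0).$$

Outside the stated domains, $P_j$ and $\psi$ equal $+\infty$. In both schemes $\nabla P_j(x)=\nabla_xL(x,Y_j(x))$, and $\Lambda\cap\operatorname{dom}\psi$ is dense in $\Lambda$. The function $\psi$ has a unique minimizer $y^\circ$ on $\Lambda$, which we call the *center*. It is $\Pi_\Lambda(w)$ in (A) and the analytic center in (B). For $\zeta\in C$, put

$$\Lambda[\zeta]=\{y\in\Lambda:q(\zeta,y)\ge0\}.$$

**Lemma 4.1.** Let $x_j\to\bar x$, let $y_j=Y_j(x_j)$ be defined and bounded, and put $\mu_j=(y_j)_{22}$. Then:

(i) $y_j-\mu_j\to0$ and $\nabla_x\mathcal L(x_j,\mu_j)=\nabla P_j(x_j)+O(t_j^2)$;

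(ii) $\operatorname{dist}(h(x_j),S^m_+)+|\langle\mu_j,h(x_j)\rangle|=O(t_j^2)$;

(iii) $t_j^{-2}h(x_j)+o(1)\in\partial\psi(\mu_j)$;

(iv) $P_j(x_j)=\mathcal L(x_j,\mu_j)-t_j^2\psi(\mu_j)+\beta_j+o(t_j^2)$, where the constants $\beta_j$ do not depend on the points $x_j$.

**Proof.** In (A), apply Lemma 2.1 with $p_2=-u_j$, where $u_j=t_j^2(y_j-w_j)$. It gives (i) and

$$h(x_j)-t_j^2(\mu_j-w_{22})+o(t_j^2)=Z_j\in N(\mu_j;S^m_-).$$

This yields (ii) and (iii), and also $\langle\mu_j,h(x_j)\rangle=t_j^2\langle\mu_j,\mu_j-w\rangle+o(t_j^2)$. Since $\langle y_j,G(x_j)\rangle=t_j^2\langle y_j,y_j-w_j\rangle$ and $y_j-\mu_j\to0$, the first formula in (4.1) gives (iv) with $\beta_j=0$.

In (B), use

$$G^{-1}=\operatorname{Diag}(G_{11}^{-1},0)+V(G)h^{-1}V(G)^T,\qquad\det G=\det G_{11}\det h. \tag{4.2}$$

Then $\mu_j=-t_j^2h(x_j)^{-1}$, and (i)–(iv) follow with $\beta_j=t_j^2(m-m\log t_j^2-\log\det\bar G_{11})$. ∎

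We first consider arbitrary approximate stationary points.

**Theorem 4.1.** Let $x_j\to\bar x$ with $\nabla P_j(x_j)=o(t_j)$, and let $y_j=Y_j(x_j)$ be bounded. Then $\|x_j-\bar x\|=O(t_j)$. Every cluster point $(\xi,y)$ of $((x_j-\bar x)/t_j,y_j)$ satisfies

$$\xi\in C,\qquad-H(y)\xi\in N(\xi;C),\qquad y=\operatorname*{argmin}_{\Lambda[\xi]}\psi. \tag{4.3}$$

Thus $y=y^\circ$ if $\xi=0$, and $y\in\Sigma$ if $\xi\ne0$.

If, in addition, (SC) holds, each $x_j$ is a local minimizer of $P_j$, and $y^\circ\notin\Lambda_+$, then $\xi\ne0$ at every cluster point.

**Proof.** By Lemma 4.1(i), $\nabla_x\mathcal L(x_j,\mu_j)=o(t_j)$. By Lemma 4.1(iii), for each $\nu\in\Lambda\cap\operatorname{dom}\psi$,

$$\langle\mu_j-\nu,h(x_j)\rangle\ge t_j^2\big(\psi(\mu_j)-\psi(\nu)+o(1)\big). \tag{4.4}$$

The numbers $\psi(\mu_j)$ are bounded below.

Suppose that $t_j=o(\|x_j-\bar x\|)$ along a subsequence. Pass to a further subsequence and apply Lemma 2.3 with $s_j=\|x_j-\bar x\|$ and $a=0$. From (4.4) we obtain a unit vector $\xi\in C$ and $y\in\Lambda$ with

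$$q(\xi,\nu)\le-q(\xi,y)\le0\qquad\forall\nu\in\Lambda\cap\operatorname{dom}\psi.$$

By density, this contradicts SOSC. Hence $\|x_j-\bar x\|=O(t_j)$.

Now pass to a subsequence converging to $(\xi,y)$, and apply Lemma 2.3 with $s_j=t_j$. We get $y\in\Lambda$, $\xi\in C$, $-H(y)\xi\in C^\circ$ and $q(\xi,y)\ge0$. By (4.4) and lower semicontinuity,

$$\psi(y)+\tfrac12q(\xi,y)+\tfrac12q(\xi,\nu)\le\psi(\nu)\qquad\forall\nu\in\Lambda\cap\operatorname{dom}\psi.$$

So $\psi(y)$ is finite, and the choice $\nu=y$ gives $q(\xi,y)=0$. The same inequality now shows that $\psi(y)\le\psi(\nu)$ on $\Lambda[\xi]$. This proves (4.3).

For the last assertion, suppose $\xi=0$, so that $y=y^\circ$ and $x_j-\bar x=o(t_j)$. Let $\zeta\in C=\ker A$. We show that $q(\zeta,y^\circ)\ge0$, which contradicts $y^\circ\notin\Lambda_+$.

In (B), we have $h'(x_j)\zeta=o(t_j)$. By (4.2) and local minimality,

$$0\le\langle\zeta,\nabla^2_{xx}\mathcal L(x_j,\mu_j)\zeta\rangle+t_j^{-2}\operatorname{tr}\big((\mu_jh'(x_j)\zeta)^2\big)+O(t_j^2).$$

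The right side tends to $q(\zeta,y^\circ)$.

In (A), put $g_j(x)=\Xi(G(x)-u_j)-\Xi(G(x_j)-u_j)$. For $x$ near $x_j$, the matrix $u_j+g_j(x)$ is feasible in the minimum in (4.1). So, up to an additive constant, the function

$$f+\langle\mu_j,g_j\rangle+\frac1{2t_j^2}\|g_j\|^2$$

majorizes $P_j$ near $x_j$ and agrees with it at $x_j$. Its Hessian at $x_j$ is therefore positive semidefinite. Since $g_j(x_j)=0$ and $g_j'(x_j)\zeta=O(\|x_j-\bar x\|+\|u_j\|)=o(t_j)$, the limit again gives $q(\zeta,y^\circ)\ge0$. ∎

By Lemma 2.2, there is a compact neighborhood $U$ of $\bar x$ on which $\bar x$ is the only solution of (1.1). Fix any such $U$. The next theorem is our second main result. In scheme (A) it needs neither a constraint qualification nor (SC).

**Theorem 4.2** (selection of multipliers). Let $x_j$ minimize $P_j$ over $U$, and put $y_j=Y_j(x_j)$. Then $x_j\to\bar x$, the sequence $y_j$ is bounded, and every cluster point $(\xi,y)$ as in Theorem 4.1 satisfies (4.3) and

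$$\psi(y)=\max_{\zeta\in C}\ \min_{\Lambda[\zeta]}\psi. \tag{4.5}$$

Consequently:

(a) if $y^\circ\in\Lambda_+$, then $y_j\to y^\circ$;

(b) if $y^\circ\notin\Lambda_+$, then all cluster points of $y_j$ lie in $\Sigma\setminus\{y^\circ\}$, and $\|x_j-\bar x\|$ has exact order $t_j$.

In particular, $\operatorname{dist}(y_j,\Sigma)\to0$ if and only if $y^\circ$ violates SOSC$\bar y$.

**Proof.** We first check the hypotheses of Theorem 4.1. In (A), $P_j(x_j)\le P_j(\bar x)\le f(\bar x)$, that is,

$$f(x_j)+\langle w_j,u_j\rangle+\frac{\|u_j\|^2}{2t_j^2}\le f(\bar x).$$

Hence $u_j\to0$. Every cluster point of $x_j$ is feasible with value at most $f(\bar x)$, so $x_j\to\bar x$. For large $j$, Lemma 2.2 gives $f(x_j)\ge f(\bar x)-\rho\|u_j\|$. Therefore

$$\|y_j-w_j\|=t_j^{-2}\|u_j\|\le2(\rho+\|w_j\|). \tag{4.6}$$

In (B), RCQ provides $z$ with $G(\bar x)+G'(\bar x)z\succ0$. The points $\bar x+sz$ are strictly feasible for small $s>0$, and comparison with them gives $\limsup f(x_j)\le f(\bar x)$. So $x_j\to\bar x$. Stationarity gives

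$$\langle y_j,G(x_j)+G'(x_j)z\rangle=-pt_j^2-\langle\nabla f(x_j),z\rangle.$$

As $y_j\preceq0$, the sequence $y_j$ is bounded.

In both schemes $\nabla P_j(x_j)=0$ for large $j$, so Theorem 4.1 applies. Pass to a subsequence converging to $(\xi,y)$. By Lemma 4.1(iv), inequality (4.4) with $\nu=y$, and $q(\xi,y)=0$,

$$P_j(x_j)-\beta_j\ge\mathcal L(x_j,y)-t_j^2\psi(y)+o(t_j^2)=f(\bar x)-t_j^2\psi(y)+o(t_j^2). \tag{4.7}$$

For an upper estimate we use parabolic paths, as in the perturbation analysis of [3, Chapter 4]. Fix $\zeta\in C$ and put $b=\frac12h''(\bar x)(\zeta,\zeta)$. The domain of the conjugate $\psi^*$ is $S^m$ in (A) and the positive definite cone in (B). It is open and contains $Az+b$ for some $z$. For any such $z$, let $x_j'=\bar x+t_j\zeta+t_j^2z$. Then

$$h(x_j')=t_jA\zeta+t_j^2(Az+b+o(1)),\qquad A\zeta\succeq0.$$

In (A) this gives $\operatorname{dist}(G(x_j'),S^p_+)=O(t_j^2)$. In (B) it gives $h(x_j')\succeq\delta t_j^2I$ for some $\delta>0$. So $Y_j(x_j')$ is bounded in both cases. Apply Lemma 4.1(iv) and the Fenchel inequality, noting that $\langle\mu,A\zeta\rangle\le0$ for $\mu\preceq0$. We obtain

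$$\limsup_j\frac{P_j(x_j')-\beta_j-f(\bar x)}{t_j^2}\le\tfrac12\langle\zeta,\nabla^2f(\bar x)\zeta\rangle+\langle\nabla f(\bar x),z\rangle+\psi^*(Az+b).$$

By Fenchel duality [17, Corollary 31.2.1], the infimum of the right side over $z$ equals $\sup_{\nu\in\Lambda}\{\frac12q(\zeta,\nu)-\psi(\nu)\}$. Since $P_j(x_j)\le P_j(x_j')$, estimate (4.7) gives

$$\inf_{\nu\in\Lambda}\big\{\psi(\nu)-\tfrac12q(\zeta,\nu)\big\}\le\psi(y)\qquad\forall\zeta\in C. \tag{4.8}$$

Let $\zeta\in C\setminus\{0\}$. By SOSC, the constraint $q(\zeta,\nu)\ge0$ holds strictly at some $\nu\in\Lambda\cap\operatorname{dom}\psi$. So it has a Lagrange multiplier $\lambda\ge0$:

$$\min_{\Lambda[\zeta]}\psi=\inf_{\nu\in\Lambda}\big\{\psi(\nu)-\tfrac\lambda2q(\zeta,\nu)\big\}.$$

By (4.8) applied to $\sqrt\lambda\,\zeta$, this value is at most $\psi(y)$. The same bound is trivial for $\zeta=0$, and equality holds for $\zeta=\xi$. This proves (4.5).

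If $y^\circ\in\Lambda_+$, then $y^\circ$ lies in every $\Lambda[\zeta]$, and (4.5) gives $y=y^\circ$. If $y^\circ\notin\Lambda_+$, then some $\Lambda[\zeta]$ omits $y^\circ$, so $\psi(y)>\psi(y^\circ)$. Thus $\xi\ne0$ at every cluster point, which proves (b). The last assertion follows from Lemma 3.1(b). ∎

**Corollary 4.1.** Under SOSC, $\Sigma=\emptyset$ if and only if every multiplier satisfies SOSC$\bar y$.

**Proof.** If $w\in\Lambda\setminus\Lambda_{++}$, scheme (A) with $w_j=w$ produces a point of $\Sigma$. The converse follows from Lemma 3.1(b). ∎

We now turn to the augmented Lagrangian method

$$x^{k+1}\in\operatorname*{argmin}_{x\in U}L_{c_k}(x,y^k),\qquad y^{k+1}=\Pi_{S^p_-}\big(y^k+c_kG(x^{k+1})\big). \tag{4.9}$$

By (4.3) and (4.5), in the limit of large $c_k$ one step projects $y^k$ onto the farthest of the sets $\Lambda[\zeta]$. This is the relaxation method of Agmon [1] and Motzkin and Schoenberg [15], applied within $\Lambda$ to the linear inequalities that define $\Lambda_+$. To control infinitely many steps we need one more estimate.

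**Lemma 4.2.** Let $\hat y\in\Lambda_{++}$ and $R>0$. There is $r>0$ such that

$$\langle y-\hat y,u\rangle+r^{-1}\|x-\bar x\|^2\le r\|u\|^2$$

whenever $(x,y)\in S_{\rm KKT}(0,-u)$, $\|y\|\le R$ and $\|x-\bar x\|+\|u\|\le1/r$.

**Proof.** In the notation of Lemma 2.1, $\langle\mu-\hat y,Z\rangle\ge0$. Hence

$$\langle y-\hat y,u\rangle\le\langle\mu-\hat y,h(x)\rangle+O\big(\|u\|(e+\|u\|)\big). \tag{4.10}$$

Since $A^*(\mu-\hat y)=O(e+\|u\|)$, the right side is $O(e^2+\|u\|^2)$.

Suppose the lemma fails for $r=j$ at points $(x_j,y_j,u_j)$. Then $e_j>0$ for large $j$, and $u_j=o(e_j)$. Divide (4.10) by $e_j^2$ and apply Lemma 2.3 along a subsequence, with $s_j=e_j$ and $a=0$. We obtain a unit vector $\xi\in C$ and $y\in\Lambda$ with

$$q(\xi,y)\ge0,\qquad q(\xi,y)+q(\xi,\hat y)\le0.$$

This contradicts $\hat y\in\Lambda_{++}$. ∎

**Theorem 4.3** (global attraction of the multiplier method). Assume SOSC, and let $y^0\in S^p$ be arbitrary.

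(a) Let $\Lambda_{++}\ne\emptyset$. If $\inf_kc_k$ is large enough, then $x^k\to\bar x$ and $y^k$ converges to a multiplier. If moreover $\Pi_\Lambda(y^0)\notin\Lambda_{++}$, then for every $\varepsilon>0$ there is $\bar c$ such that $\inf_kc_k\ge\bar c$ implies

$$\operatorname{dist}(y^k,\Sigma)<\varepsilon\qquad\forall k\ge1.$$

(b) Let $\Lambda_{++}=\emptyset$, let $c_k\to\infty$, and let $y^k$ be bounded. Then $x^k\to\bar x$ and all cluster points of $y^k$ lie in $\Sigma$. If $\Lambda_+=\emptyset$, then also $\liminf_k\|y^{k+1}-y^k\|>0$. Under RCQ, boundedness is automatic when $\inf_kc_k$ is large enough.

**Proof.** Put $u^k=(y^{k+1}-y^k)/c_k$. Theorem 4.2 and (4.6) give the following statements as $c_k\to\infty$, uniformly over $\|y^k\|\le R$:

$$x^{k+1}\to\bar x,\qquad u^k\to0,\qquad\operatorname{dist}(y^{k+1},\Lambda)\to0,\qquad\|y^{k+1}\|\le3R+2\rho. \tag{4.11}$$

In particular, $(x^{k+1},y^{k+1})\in S_{\rm KKT}(0,-u^k)$ for large $c_k$.

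Let $\hat y\in\Lambda_{++}$, and take $r$ from Lemma 4.2 for the radius $3R+2\rho$. If $\|y^k\|\le R$ and $c_k\ge4r$ is large enough, then

$$\begin{aligned}\|y^{k+1}-\hat y\|^2&=\|y^k-\hat y\|^2+2c_k\langle y^{k+1}-\hat y,u^k\rangle-\|y^{k+1}-y^k\|^2\\&\le\|y^k-\hat y\|^2-\tfrac12\|y^{k+1}-y^k\|^2-\tfrac{2c_k}{r}\|x^{k+1}-\bar x\|^2.\end{aligned} \tag{4.12}$$

The threshold for $c_k$ depends only on $\hat y$ and $R$.

(a) The set $\Lambda_{++}$ is relatively open in $\Lambda$. So it contains points $\hat y_0,\dots,\hat y_d$ that affinely span $\operatorname{aff}\Lambda$. Put $R=1+\|\hat y_0\|+\|y^0-\hat y_0\|$. If $\inf_kc_k$ is large, induction gives $\|y^k\|\le R$ and (4.12) for all $k$ and all $\hat y_i$.

Thus $x^k\to\bar x$ and $u^k\to0$, and every cluster point of $y^k$ lies in $\Lambda$. Each sequence $\|y^k-\hat y_i\|$ converges. A point of $\operatorname{aff}\Lambda$ is determined by its distances to the $\hat y_i$, so $y^k$ converges.

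Now let $\Pi_\Lambda(y^0)\notin\Lambda_{++}$, and suppose the last claim fails for some $\varepsilon$. Then for each large $j$ there is a run $(y^k_j)_k$ with $\inf_kc_k\ge j$ and an index $k_j\ge1$ such that $\operatorname{dist}(y_j^{k_j},\Sigma)\ge\varepsilon$. Let $l_j\le k_j$ be the first positive index with $\operatorname{dist}(y_j^{l_j},\Sigma)\ge\varepsilon/2$. By Theorem 4.2, $l_j\ge2$ for large $j$.

Along a subsequence, $y_j^{l_j-1}\to w$ and $y_j^{l_j}\to\hat y$. By (4.11), $w\in\Lambda$. By the choice of $l_j$, we have $\operatorname{dist}(w,\Sigma)\le\varepsilon/2$ and $\hat y\notin\Sigma$. Theorem 4.2 therefore gives $\hat y=w\in\Lambda_{++}$. For large $j$, inequality (4.12) holds with this $\hat y$ throughout the $j$th run. Hence

$$\|y_j^{k_j}-\hat y\|\le\|y_j^{l_j}-\hat y\|\to0.$$

It follows that $\operatorname{dist}(y_j^{k_j},\Sigma)\le\varepsilon/2+o(1)$, a contradiction.

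(b) Apply Theorem 4.2 along any subsequence with $(y^k,y^{k+1})\to(w,y)$. It gives $x^{k+1}\to\bar x$ and $y\in\Sigma$. In particular all cluster points lie in $\Lambda$, so the center is $w$ itself. If $\Lambda_+=\emptyset$, Theorem 4.2(b) gives $y\ne w$. Under RCQ, $\Lambda$ is compact, and boundedness follows from (4.11) by induction. ∎

The attraction can destroy both superlinear convergence of the multipliers and their convergence.

**Example 4.1.** Apply (4.9) to problem (3.5), minimizing over the whole space, and write $y^k=-W^k$. The substitution $(z,\tau)\mapsto(z/\sqrt c,\tau/c)$ shows that the multiplier update does not depend on $c$. So Theorem 4.2 describes it exactly, for every choice of penalties.

Suppose that $\operatorname{tr}W^k=1$ and $\theta/p\le\lambda_{\min}(W^k)<\theta$. For a unit vector $\xi$ with $\xi^TW^k\xi<\theta$, the nearest matrix $W$ with $\operatorname{tr}W=1$ and $\xi^TW\xi\ge\theta$ is

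$$W^k+\frac{\theta-\xi^TW^k\xi}{p-1}\,(p\,\xi\xi^T-I).$$

This matrix is positive semidefinite, and it is farthest from $W^k$ when $\xi$ is an eigenvector for $\lambda_{\min}(W^k)$. Thus one step raises the smallest eigenvalue to $\theta$ and lowers the others equally.

Let $p=3$ and $\theta=1/4$, so that $W=I/3$ satisfies SOSC$\bar y$. Start from a multiplier whose two smallest eigenvalues lie in $(\frac14-\frac19,\frac14)$. For $k\ge1$, the eigenvalues of $W^k$ are

$$\tfrac14-\varepsilon_k,\qquad\tfrac14,\qquad\tfrac12+\varepsilon_k,\qquad\text{with }\varepsilon_{k+1}=\varepsilon_k/2>0.$$

All these iterates are critical, and so is their limit. The rate is exactly $1/2$, however fast $c_k$ grows.

Let $p=2$ and $\theta=3/5$. From any multiplier with $\lambda_{\min}(W^0)\ge3/10$, the method alternates forever between two critical multipliers. The analytic center $W=I/2$ is noncritical but lies outside $\Lambda_+$. By Theorem 4.2, the barrier multipliers also accumulate only at critical multipliers. The primal error is of the order of the square root of the barrier parameter, although these multipliers are strictly complementary.

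## 5 Conclusion

Under the usual second-order sufficient condition, the critical multipliers of a nonlinear SDP lie in a null set $\Sigma$. The KKT error bound then holds at almost every multiplier as soon as it holds at one. Penalty and barrier methods nevertheless select multipliers in $\Sigma$ exactly when their center violates SOSC$\bar y$. The augmented Lagrangian method is drawn to the same set, through a relaxation process that increasing the penalty does not remove.

Two limits of these results should be noted. For SDPs without (SC), we have shown attraction to $\Sigma$, where the error bound fails, and this set may be larger than the set of critical multipliers of [21]. In Theorem 4.3(a), the limit is shown to be arbitrarily close to $\Sigma$ for large penalties, and we do not claim that it belongs to $\Sigma$.

## References

[1] S. Agmon, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 382–392.

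[2] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.* 10 (2000), 1116–1135.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[4] Y. Cui, D. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, arXiv:1610.00875.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] D. Fernández and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.* 22 (2012), 384–407.

[7] A. Fischer, M. Herrich, A. F. Izmailov and M. V. Solodov, Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, *Comput. Optim. Appl.* 63 (2016), 425–459.

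[8] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Program.* 167 (2018), 355–379.

[9] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[10] A. F. Izmailov and M. V. Solodov, Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it, *TOP* 23 (2015), 1–26.

[11] A. F. Izmailov and E. I. Uskov, On the influence of the critical Lagrange multipliers on the convergence rate of the multiplier method, *Comput. Math. Math. Phys.* 52 (2012), 1504–1519.

[12] A. F. Izmailov and E. I. Uskov, Attraction of Newton method to critical Lagrange multipliers: fully quadratic case, *Math. Program.* 152 (2015), 33–73.

[13] Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, arXiv:1802.01277.

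[14] B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange multipliers in variational systems, *SIAM J. Optim.* 29 (2019), 1524–1557.

[15] T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 393–404.

[16] T. Okuno, Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition, arXiv preprint, 2022.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935), 514–517.

[19] S. J. Wright and D. Orban, Properties of the log-barrier function on degenerate nonlinear programs, *Math. Oper. Res.* 27 (2002), 585–613.

[20] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983), 495–515.

[21] T. Zhang and L. Zhang, Critical multipliers in semidefinite programming, arXiv:1801.02218.

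[22] X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632.
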